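\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diam}{diam}

\title{RoPE Beyond Grids: A Dimension Trichotomy for\\ Rotary Position Embedding on Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotary Position Embedding (RoPE) encodes relative positions exactly, and it has been carried from text to images, trees and camera poses.
However, existing theory describes which embeddings are valid on a grid, and leaves open which other position spaces can be encoded in a small attention head.
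We answer this question for all finitely generated groups, by studying the least head dimension that gives exact relativity and keeps positions within distance $L$ separated by a fixed margin.
This dimension is $O(\log L)$ if and only if the group is virtually abelian, and it is polylogarithmic if and only if the group is virtually nilpotent.
In the latter case it is $\Theta((\log L)^{r+1})$ for all but finitely many margins, where the integer $r$ is computed from the Lie algebra of the group.
Furthermore, every other group needs dimension at least $\exp((\log L)^{1/4-o(1)})$.
As a by-product, polylogarithmic residual finiteness growth characterizes virtually nilpotent groups, without a linearity assumption.
Overall, grids are the only geometry with logarithmic cost, up to finite index, and nilpotent groups are exactly the geometries with polylogarithmic cost.
\end{abstract}

\section{Introduction}
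\label{sec:intro}
Rotary Position Embedding (RoPE)~\citep{roformer} rotates queries and keys so that attention scores depend on positions only through their offset.
The same principle has been applied to $N$-dimensional grids~\citep{heo,string}, to trees~\citep{ape} and to camera poses~\citep{gta}.
In each case the offsets lie in a group, and the embedding is a representation of that group.
However, the representation has to fit inside one attention head, whose dimension is far smaller than the context.
Whether RoPE extends to a new modality therefore depends on how fast this dimension must grow with the range of positions.

The starting point of this paper is the work of Liu et al.~\citep{liu}. They characterize $N$-dimensional RoPE through \textit{relativity} and \textit{reversibility}, and relate it to maximal abelian subalgebras of $\mathfrak{so}(d)$.
Their analysis assumes commuting offsets and does not quantify reversibility.
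Kogkalidis et al.~\citep{ape} construct orthogonal encodings for other groups, and Qiao et al.~\citep{merope} show that continuous unitary encodings of $\mathrm{SE}(3)$ cannot see translations.
The closest quantitative results come from group theory.
Bou-Rabee~\citep{bourabee} shows that finite quotients of polylogarithmic size detect the elements of a nilpotent group, and Bou-Rabee and McReynolds~\citep{bm} prove a converse for linear groups.
Bardestani et al.~\citep{bms} compute the faithful dimension of finite $p$-groups by the orbit method.
None of these results determines the cost of RoPE.
Counting positions does not determine it either: combined with the general growth bound of Shalom and Tao~\citep{st}, it gives only $\log L\,(\log\log L)^c$ for groups that are not virtually nilpotent, and it cannot separate nilpotent groups from grids.

To close this gap, we keep the two axioms of~\citep{liu}, equip reversibility with a margin, and allow any finitely generated group of positions.
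We prove that exactly three regimes occur: logarithmic, a higher power of the logarithm, and larger than every such power.
In the second regime we give matching upper and lower bounds.
The exponent is governed by a finite zero-sum game on the Lie algebra, and it can jump as the margin increases.
Finally, we show that for finitely presented groups the same bounds hold for every table of position vectors with relative inner products, whether or not it was designed as a RoPE.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Groups of Positions and Their Lie Algebras}
\label{subsec:groups}
Throughout, $G$ is an infinite group with a finite symmetric generating set $S$, and $B(L)$ is the set of elements of word length at most $L$.
A group has a property \textit{virtually} if a subgroup of finite index has it.
Asymptotic notation refers to $L\to\infty$, and constants may depend on $G$, $S$ and the margin.

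We recall the Mal'cev correspondence~\citep[Chapter~6]{segal}.
A virtually nilpotent $G$ determines a nilpotent Lie algebra $\g$ over $\Q$, of finite dimension $n$, which is abelian exactly when $G$ is virtually abelian.
Some finite-index subgroup of $G$ can be identified with a full lattice $\Lambda\subset\g$, closed under brackets, with the Baker--Campbell--Hausdorff product.
In this group the $m$-th power of $x$ is $mx$.
Elements of length at most $L$ have coordinates of size $L^{O(1)}$.
Every element of $[\g,\g]$ has a positive multiple in the commutator subgroup.

For a prime $p>n$, each $\Lambda/p^k\Lambda$ is a quotient group of $\Lambda$, and every finite $p$-quotient factors through one of these.
We use two standard facts about representations.
\begin{itemize}
\item \textbf{Orbit method}~\citep{howe,bs}.
For $p>n$, each additive character $\lambda$ of $\Lambda$ of $p$-power order gives an irreducible unitary representation $\sigma_\lambda$, and every irreducible representation whose image is a finite $p$-group arises in this way. If $\lambda$ is trivial on $p^k\Lambda$, then
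\begin{equation}
\label{eq:orbit}
(\dim\sigma_\lambda)^2=[\Lambda:\operatorname{rad}\lambda],
\qquad
\frac{\operatorname{tr}\sigma_\lambda(x)}{\dim\sigma_\lambda}
=\mathop{\mathbb{E}}_{u\in\Lambda/p^k\Lambda}\lambda(e^{\ad u}x),
\end{equation}
where $\operatorname{rad}\lambda$ is the set of $x$ such that $\lambda$ is trivial on $[x,\Lambda]$.
\item \textbf{Twisting}~\citep{lm}.
Every finite-dimensional irreducible complex representation of a finitely generated nilpotent group is the tensor product of a one-dimensional representation and a representation with finite image.
\end{itemize}

\subsection{Essential Properties of RoPE on a Group}
A RoPE on $G$ assigns a matrix $R_g\in\mathrm{O}(d)$ to each position $g$. \textit{Relativity} requires
\begin{equation}
\label{eq:rel}
R_g^\top R_h=R_{g^{-1}h}\qquad\text{for all }g,h\in G,
\end{equation}
which says that $R$ is an orthogonal representation.

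\textit{Reversibility} in~\citep{liu} means injectivity.
A single irrational rotation is injective on $\Z$, but it places different positions arbitrarily close together.
We therefore say that $R$ has \textit{margin} $\gamma\in(0,1)$ on $B(L)$ if some unit vector $q$ satisfies
\begin{equation}
\label{eq:rev}
s(g):=q^\top R_g\,q\le 1-\gamma\qquad\text{for all }g\in B(L)\setminus\{e\}.
\end{equation}
Equivalently, $\|R_gq-R_hq\|^2\ge2\gamma$ for distinct positions at distance at most $L$.
Some margin is needed whenever attention singles out an offset with bounded queries and keys.
Indeed, if unit vectors $q,k$ satisfy $q^\top k-q^\top R_gk\ge\beta>0$, then $\|k-R_gk\|\ge\beta$, so $k^\top R_gk\le1-\beta^2/2$.

\subsection{The Minimal Head Dimension}
Let $D_G(L,\gamma)$ be the least $d$ for which \eqref{eq:rel} and \eqref{eq:rev} can both hold, and let it be $\infty$ if there is no such $d$.

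\begin{lemma}
\label{lem:basic}
The minimal head dimension has the following properties:
\begin{enumerate}
\item $\log|B(L/2)|\le D_G(L,\gamma)\log(1+\sqrt{2/\gamma})$. In particular, $D_G(L,\gamma)=\Omega(\log L)$.
\item If $H$ has finite index in $G$, then $D_H(L,\gamma)\le D_G(CL,\gamma)$ and $D_G(L,\gamma)\le C\,D_H(CL,\gamma)$ for a constant $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The unit vectors $R_gq$, $g\in B(L/2)$, are $\sqrt{2\gamma}$-separated, so comparing volumes gives the first claim.
For the second, the word lengths of $G$ and $H$ are comparable on $H$.
Restriction gives one inequality.
For the other, induce the representation from $H$ and place $q$ in the summand of the identity coset. The score is unchanged on $H$ and is zero elsewhere.
\end{proof}

\section{Characterization of Efficient RoPE}
\label{sec:char}
In this section, we state the classification and reduce it to three theorems proved in Sections~\ref{sec:nil} and~\ref{sec:gap}.

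We first define the invariant that gives the exponent. Let $G$ be virtually nilpotent. For $r\ge0$, consider the algebraic variety
\[
X_r=\bigl\{\xi\in\operatorname{Hom}_\Q(\g,\overline\Q)\;:\;\text{the form }(x,y)\mapsto\xi([x,y])\text{ has rank at most }2r\bigr\}.
\]
Let $\Y_r$ be its finite set of irreducible components. For $Y\in\Y_r$, put $Y^\perp=\{x\in\g:\xi(x)=0\text{ for all }\xi\in Y\}$. The \textit{thresholds} of $G$ are
\begin{equation}
\label{eq:game}
\gamma_r=\max_{\nu}\ \min_{x\in\g\setminus\{0\}}\ \nu\{Y:x\notin Y^\perp\},
\end{equation}
where $\nu$ ranges over probability distributions on $\Y_r$.
An element $x$ matters only through the set of components that annihilate it. Thus $\gamma_r$ is the value of a finite game with payoffs $0$ and $1$, and it is rational.
The thresholds are nondecreasing, and $\gamma_{\lfloor n/2\rfloor}=1$.
Since $X_0$ is the annihilator of $[\g,\g]$, we have $\gamma_0=1$ if $\g$ is abelian and $\gamma_0=0$ otherwise.

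\begin{theorem}
\label{thm:main}
Let $G$ be any infinite finitely generated group, and fix $\gamma\in(0,1)$.
\begin{enumerate}
\item If $G$ is virtually abelian, then $D_G(L,\gamma)=\Theta(\log L)$.
\item If $G$ is virtually nilpotent but not virtually abelian, then
\[
D_G(L,\gamma)=\Theta\bigl((\log L)^{r+1}\bigr)\qquad\text{whenever }r\ge1\text{ and }\gamma_{r-1}<\gamma<\gamma_r.
\]
For every margin, including the thresholds, the dimension is $\Omega((\log L)^2)$ and $O((\log L)^{1+\lfloor n/2\rfloor})$.
\item If $G$ is not virtually nilpotent, then $D_G(L,\gamma)\ge\exp\bigl((\log L)^{1/4-o(1)}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Case 1 follows from Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper} with $r=0$.
Case 2 follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $\gamma_0=0$ and $\gamma_{\lfloor n/2\rfloor}=1$ for its last sentence.
In Case 3, a RoPE with positive margin on $B(L)$ has no nontrivial kernel element in $B(L)$. By Lemma~\ref{lem:basic}, Theorem~\ref{thm:gap} then applies with $V=O(d)$.
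\end{proof}

The rotary form may look like a restriction. The next lemma, a flat-extension argument of the kind used for moment problems~\citep{cf}, shows that it is forced.
Call a map $\varphi$ from $B(L)$ to unit vectors of $\R^d$ a \textit{relative table} if $\varphi(g)^\top\varphi(h)$ depends only on $g^{-1}h$.

\begin{lemma}
\label{lem:table}
Suppose that $G$ is presented by relators of length at most $\ell_0$, where $\ell_0\ge2$. If $L\ge d+\ell_0$, then every relative table has the form $\varphi(g)=R_g\varphi(e)$, with $R$ an orthogonal representation of $G$ on the span of the table.
\end{lemma}
\begin{proof}
Let $W_j=\operatorname{span}\varphi(B(j))$.
For $a\in S$, the rule $\varphi(g)\mapsto\varphi(ag)$ preserves inner products, so it defines an isometry $R_a:W_{L-1}\to W_L$.
Since $W_{j+1}=W_j+\sum_aR_aW_j$, the sequence $W_j$ is constant as soon as two consecutive terms agree.
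Hence $W_d=W_L$, and each $R_a$ is an orthogonal map of this space.
Every relator fixes the spanning set $\varphi(B(d))$, so these maps define the required representation.
\end{proof}

Thus, for finitely presented groups, Theorem~\ref{thm:main} also holds for relative tables in which distinct positions have inner product at most $1-\gamma$.
Moreover, an arbitrary finitely generated group has such tables in dimension $O(\log L)$ only if it is virtually abelian.
Indeed, the volume bound gives polynomial growth, so the group is virtually nilpotent by Gromov's theorem~\citep{gromov}, and hence finitely presented.

\section{Rethink RoPE on Grids}
\label{sec:grid}
In this section, we examine $G=\Z^N$, which is the setting of~\citep{liu} and the model for our general construction.

\subsection{$N$-dimensional RoPE}
Choose generators so that $B(L)=\{-L,\dots,L\}^N$. Then
\begin{equation}
\label{eq:grid}
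\frac{N\log(L+1)}{\log(1+\sqrt{2/\gamma})}\;\le\;D_{\Z^N}(L,\gamma)\;\le\;2\left\lceil\frac{2N\log(2L+1)}{(1-\gamma)^2}\right\rceil .
\end{equation}
The lower bound is the volume argument applied to $\{0,\dots,L\}^N$.
The upper bound is the classical random choice of characters~\citep{ar}.
Take $m$ rotation blocks with independent uniform frequencies $\omega_j\in[0,2\pi)^N$, and spread $q$ evenly over them.
For $x\ne0$, the score $s(x)=\frac1m\sum_j\cos(\omega_j\cdot x)$ has mean zero.
By Hoeffding's inequality it exceeds $1-\gamma$ with probability at most $e^{-m(1-\gamma)^2/2}$, and a union bound gives \eqref{eq:grid}.

\subsection{Discussion of Axis-aligned RoPE}
By \eqref{eq:grid}, the algebraically minimal dimension $2N$ supports only a bounded range at a fixed margin.
The frequencies also need to mix the axes when $N$ is large.
In axis-aligned RoPE, $\R^d$ is an orthogonal sum of $N$ subspaces, and a step along axis $i$ moves only the $i$-th.
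Some component of $q$ has squared norm at most $1/N$, so one unit step has score at least $1-2/N$.
The margin is therefore at most $2/N$ in every head dimension, and a learned orthogonal change of basis does not alter this bound.

\section{Nilpotent RoPE}
\label{sec:nil}
In this section, we determine the dimension for virtually nilpotent groups. The first theorem gives sufficiency and the second gives necessity.

\begin{theorem}
\label{thm:upper}
If $r\ge0$ and $\gamma<\gamma_r$, then $D_G(L,\gamma)=O((\log L)^{r+1})$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
If $r\ge1$ and $\gamma>\gamma_{r-1}$, then $D_G(L,\gamma)=\Omega((\log L)^{r+1})$.
\end{theorem}

The two proofs show that about $\log L$ blocks, each of size about $(\log L)^r$, are sufficient and necessary.
By Lemma~\ref{lem:basic}, we may assume that $G=\Lambda$.

We need one observation about components.
The variety $X_r$ is preserved by scaling, by adding functionals that vanish on $[\g,\g]$, and by the coadjoint action.
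These are actions of connected algebraic groups, so they preserve each component $Y$.
Consequently, $Y$ is a cone containing $0$, and $Y^\perp$ is an ideal of $\g$ contained in $[\g,\g]$.

\subsection{RoPE Construction via Coadjoint Orbits}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=(\gamma_r-\gamma)/4$. We construct a random block whose expected score is small at every nonzero offset in $B(L)$.

\textbf{Step 1: A random functional.}
Fix an integer $J\ge n/\eta$. Let $Y\in\Y_r$ have linear span of dimension $n_Y$.
Choose a list of $J$ points of $Y$ such that any $n_Y$ of them are linearly independent.
This can be done one point at a time, because an irreducible variety is not covered by finitely many proper subspaces of its span.
An element $x\notin Y^\perp$ is annihilated by fewer than $n$ points of the list.
After scaling, all the chosen functionals map $\Lambda$ into the ring of integers $\mathcal O$ of one number field.

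Draw $Y$ from an optimal $\nu$ in \eqref{eq:game}, and draw $\xi$ uniformly from its list. Then
\[
\Pr[\xi(x)=0]\le1-\gamma_r+\eta\qquad\text{for every }x\in\Lambda\setminus\{0\}.
\]

\textbf{Step 2: A random small prime.}
Let $P=C\log L$. By the prime ideal theorem, $\mathcal O$ has $\Omega(P/\log P)$ prime ideals whose norm is a prime in $[P/2,P]$.
Draw one of them uniformly, let $p$ be its norm, and let $\bar\xi:\Lambda\to\F_p$ be the reduction of $\xi$.
For $x\in B(L)$, a nonzero value $\xi(x)$ has norm $L^{O(1)}$, so it lies in $O(\log L/\log P)$ of these ideals.
For a large enough constant $C$, it follows that
\[
\Pr[\bar\xi(x)=0]\le1-\gamma_r+2\eta\qquad\text{for every }x\in B(L)\setminus\{0\}.
\]

\textbf{Step 3: A random block.}
Draw $a\in\F_p$ uniformly and set $\lambda(x)=\exp(2\pi i\,a\bar\xi(x)/p)$.
Reduction cannot increase the rank of a matrix, so \eqref{eq:orbit} gives $\dim\sigma_\lambda\le p^r$.
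Let $v$ be a uniform unit vector in the space of $\sigma_\lambda$.
Averaging over $v$ gives the normalized trace. Hence, by \eqref{eq:orbit},
\[
\mathop{\mathbb E}_{a,v}\,\langle v,\sigma_\lambda(x)v\rangle
=\Pr_{u\in\Lambda/p\Lambda}\bigl[\bar\xi(e^{\ad u}x)=0\bigr].
\]
If $\bar\xi(x)\ne0$, then $u\mapsto\bar\xi(e^{\ad u}x)$ is a nonzero polynomial of degree at most $n$.
By the Schwartz--Zippel lemma, the right side is then at most $n/p$, which is below $\eta$ for large $L$.
Altogether, the expected score at each $x\in B(L)\setminus\{0\}$ is at most $1-\gamma_r+3\eta=1-\gamma-\eta$.

\textbf{Step 4: Independent copies.}
Take the direct sum of $m$ independent blocks, regarded as a real representation, with $q=m^{-1/2}(v_1,\dots,v_m)$.
Its score is the average of the real parts of the block scores.
At a given nonzero $x\in B(L)$, it exceeds $1-\gamma$ with probability at most $e^{-m\eta^2/2}$.
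Since $|B(L)|=L^{O(1)}$, some choice with $m=O(\log L)$ satisfies \eqref{eq:rev}.
Its dimension is at most $2mP^r$.
\end{proof}

\subsection{Optimality of the Construction}
The construction uses only characters of prime order. A lower bound must also exclude savings from prime powers, which is the purpose of the next lemma.

\begin{lemma}
\label{lem:power}
Fix $j\ge0$. For every sufficiently large prime $p$, if $\lambda$ has $p$-power order and $\dim\sigma_\lambda=p^j$, then $\lambda$ is trivial on $\Lambda\cap Y^\perp$ for some $Y\in\Y_j$.
\end{lemma}
\begin{proof}
Write $\lambda$ additively.
The lattice $\Lambda'=\Lambda\cap[\g,\g]$ is a direct summand of $\Lambda$, and the brackets $[\Lambda,\Lambda]$ span a subgroup of finite index in it. Assume that $p$ does not divide this index.
The radical has index $p^{2j}$, so $p^{2j}\lambda$ vanishes on all brackets, and hence on $\Lambda'$.
Setting $\lambda$ to zero on a complement of $\Lambda'$ changes neither the radical nor the conclusion.
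We may therefore regard $\lambda$ as a map to $\Z/p^k$, where $k=2j+1$.

Fix a basis $(e_a)$ of $\Lambda$.
The columns of the matrix $A=(\lambda([e_a,e_b]))$ generate a module isomorphic to $\Lambda/\operatorname{rad}\lambda$.
Thus the Smith normal form of $A$ is $\operatorname{diag}(p^{b_1},\dots,p^{b_n})$, with $0\le b_i\le k$ and $\sum_i(k-b_i)=2j$.

Suppose that there are counterexamples for infinitely many primes. We may assume that they share the same $b_i$.
Let $\mathcal R$ be a nonprincipal ultraproduct of the corresponding rings $\Z/p^k$, and let $t\in\mathcal R$ be the class of the sequence of primes.
The ring $\mathcal R$ is local with maximal ideal $(t)$, it satisfies $t^k=0\ne t^{k-1}$, and its residue field $K$ has characteristic zero.
By Cohen's structure theorem, $\mathcal R\cong K[t]/(t^k)$.
The counterexamples give a map $\lambda:\Lambda\to\mathcal R$ whose matrix has Smith form $\operatorname{diag}(t^{b_i})$.
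Its columns therefore lie in a $K$-vector space of dimension $2j$.

It follows that for every $K$-linear map $\theta:\mathcal R\to K$, the matrix $(\theta\lambda([e_a,e_b]))$ has rank at most $2j$.
The functionals $\theta\lambda$ thus form a linear subspace of $K$-points of $X_j$.
Since $K$ is infinite, their span over $\overline K$ also lies in $X_j$.
This span is irreducible, and the components of $X_j$ over $\overline K$ are the base changes of its components over $\overline\Q$.
So the span lies in the base change of a single $Y\in\Y_j$.

Hence $\theta\lambda(x)=0$ for all $\theta$ and all $x\in\Lambda\cap Y^\perp$, so $\lambda$ vanishes on this lattice.
The lattice is finitely generated, so one of the original counterexamples also vanishes on it. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P=(\log L)/(6r)$. Call an irreducible representation \textit{small} if its dimension is below $P^r$, and \textit{large} otherwise.

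\textbf{Step 1: Hard offsets.}
The minimax theorem, applied to \eqref{eq:game}, gives a finitely supported distribution $\mu$ on $\g\setminus\{0\}$ with
\begin{equation}
\label{eq:dual}
\mu(Y^\perp)\ge1-\gamma_{r-1}>0\qquad\text{for every }Y\in\Y_{r-1}.
\end{equation}
Each $Y^\perp$ is an ideal contained in $[\g,\g]$, so the following changes preserve \eqref{eq:dual}.
First condition $\mu$ on $[\g,\g]$.
Next replace each point by a nonzero central element of the ideal that it generates, which exists by nilpotence.
Finally, replace each point by a suitable multiple.
We may thus assume that every $z$ in the support is central and lies in the commutator subgroup of $\Lambda$. These points do not depend on $L$.

\textbf{Step 2: Small blocks miss the hard offsets.}
Let $M$ be the product, over primes $p\le P$, of the largest power of $p$ not exceeding $P^r$.
There are at most $2P/\log P$ such primes, so $M\le e^{2rP}=L^{1/3}$.
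We claim that, for large $L$, every small $\sigma$ satisfies
\begin{equation}
\label{eq:miss}
\mu\{z:\sigma(Mz)=I\}\ge1-\gamma_{r-1}.
\end{equation}
A finite nilpotent group is the product of its Sylow subgroups. So, by twisting, $\sigma=\chi\otimes\bigotimes_p\sigma_p$, where $\chi$ is one-dimensional and $\sigma_p$ is irreducible of dimension $p^{j_p}$, with a finite $p$-group as image.
Smallness gives $\sum_{p>P}j_p\le r-1$.

For each factor with $p>P$, Lemma~\ref{lem:power} provides a component $Y_p\in\Y_{j_p}$.
The sum of these varieties is irreducible, and it lies in $X_{r-1}$ because rank is subadditive.
It is therefore contained in some $Y\in\Y_{r-1}$.
Every $Y_p$ contains $0$, so $Y_p\subset Y$.

Now let $z\in Y^\perp$ be in the support of $\mu$.
For $p>P$, the choice of $Y_p$ and \eqref{eq:orbit} give $\sigma_p(z)=I$.
Since $z$ is in the commutator subgroup, $\chi(z)=1$.
For $p\le P$, the matrix $\sigma_p(z)$ is a scalar of determinant one, so its order divides $p^{j_p}$, which divides $M$.
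Hence $\sigma(Mz)=I$, and \eqref{eq:miss} follows from \eqref{eq:dual}.

\textbf{Step 3: Many large blocks are needed.}
Let $(R,q)$ have margin $\gamma$ on $B(L)$.
Decompose the complexification of $R$ into orthogonal irreducible blocks $\sigma_i$. Let $w_i$ be the squared norm of the component of $q$ in block $i$, and let $b$ be the number of large blocks.
By averaging \eqref{eq:miss}, there is a $z$ in the support of $\mu$ such that the blocks that are large or satisfy $\sigma_i(Mz)=I$ have total weight at least $1-\gamma_{r-1}$.
Write $\sigma_i(Mz)=\zeta_iI$.

Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2(1-\gamma_{r-1})>1-\gamma$, and divide the unit circle into $J=\lceil2\pi/\varepsilon\rceil$ equal arcs.
Suppose that $b\le(\log L)/(6\log J)$.
By pigeonhole, there is a set $A$ of at least $L^{1/6}$ integers in $[0,L^{1/3}]$ such that, for each large block, all $\zeta_i^a$ with $a\in A$ lie in one arc. Then
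\[
\frac1{|A|^2}\sum_{a,a'\in A}s\bigl((a-a')Mz\bigr)
=\sum_iw_i\Bigl|\frac1{|A|}\sum_{a\in A}\zeta_i^a\Bigr|^2
\ge(1-\varepsilon)^2(1-\gamma_{r-1}).
\]
For $a\ne a'$, the element $(a-a')Mz$ is nontrivial and has length $O(L^{2/3})$.
So the left side is at most $1-\gamma+1/|A|$, which is a contradiction for large $L$.
Hence $b=\Omega(\log L)$, and $d\ge bP^r=\Omega((\log L)^{r+1})$.
\end{proof}

\section{Non-nilpotent RoPE}
\label{sec:gap}
In this section, we prove the gap in Case 3. The margin enters only through the size of a ball, so we state the result without it.

\begin{theorem}
\label{thm:gap}
Suppose that $G$ is not virtually nilpotent. There is a constant $C$ with the following property. If $\rho:G\to\mathrm U(d)$ is a representation with $\ker\rho\cap B(L)=\{e\}$, and $V\ge\max(d,16)$ is an integer with $|B(L/2)|<2^V$, then
\[
L\le\exp\bigl(C(\log V)^4\log\log V\bigr).
\]
\end{theorem}

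The proof descends from $G$ into $\ker\rho$ through finite and abelian quotients, while keeping the generators short.
If $L$ is too large, the last subgroup is trivial, and this forces $G$ to be virtually nilpotent.

\subsection{Results from Group Theory}
For a finite group $F$, let $\diam F$ be the largest diameter of a connected Cayley graph of $F$. We use the following results. Facts 4--6 depend on the classification of finite simple groups.
\begin{enumerate}
\item A finitely generated linear group of subexponential growth is virtually solvable~\citep{tits}. A finitely generated group of subexponential growth that has a finite subnormal series with finite or abelian factors is virtually nilpotent~\citep{chou}.
\item A solvable subgroup of $\mathrm{GL}_d(\mathbb C)$ has derived length $O(\log 2d)$~\citep{newman}.
\item A finite subgroup of $\mathrm U(d)$ has an abelian normal subgroup of index at most $\exp(O(d^3))$, by the Jordan--Schur theorem~\citep[\S36]{cr}.
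\item A nonabelian composition factor $T$ of a finite subgroup of $\mathrm U(d)$ embeds in $\mathrm{PGL}_d(\mathbb C)$, or in $\mathrm{Sp}_{2m}(\F_2)$ with $2^m\le d$~\citep{ft}. By the degree bounds of~\citep{ls}, it follows that $T$ is alternating or $|T|\le\exp(O(\log^2d))$.
\item The outer automorphism group of a nonabelian finite simple group is solvable of derived length at most $3$~\citep{gls}.
\item A transitive permutation group of degree at most $m$, where $m\ge16$, has diameter at most $\exp(O((\log m)^4\log\log m))$~\citep{hs}.
\end{enumerate}

\subsection{Descent with Short Generators}
For a subgroup $H\le G$, let $\ell(H)$ be the least $\ell$ such that $H\cap B(\ell)$ generates $H$.
If $H$ maps onto a finite group $F$ with kernel $H_0$, Schreier's lemma gives
\begin{equation}
\label{eq:schreier}
\ell(H_0)\le(2\diam F+1)\,\ell(H).
\end{equation}
The next lemma is a quantitative form of an argument of Milnor~\citep{milnor}. Estimates of this kind underlie the growth gap for residually solvable groups~\citep{wilson,em}.

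\begin{lemma}
\label{lem:comm}
Suppose that $|B(L/2)|<2^V$. If $\ell(H_1),\ell(H_2)\le\ell$ and $12V^2\ell\le L$, then $\ell([H_1,H_2])\le6V\ell$.
\end{lemma}
\begin{proof}
Put $S_i=H_i\cap B(\ell)$.
Let $K_j$ be generated by the commutators $[x,y]$, with $x\in S_1$ and $y\in S_2$, and their conjugates by products of at most $j$ elements of $S_1\cup S_2$.
For $j\le V$, these generators have length at most $(4+2j)\ell\le6V\ell$.

Suppose that $K_0<K_1<\dots<K_V$ strictly, and choose a generator $h_j$ of $K_j$ outside $K_{j-1}$.
The $2^V$ products $h_1^{e_1}\cdots h_V^{e_V}$ with $e_j\in\{0,1\}$ are distinct: if two were equal, the last index $j$ at which they differ would give $h_j\in K_{j-1}$.
They all lie in $B(L/2)$, which is impossible.

Hence $K_j=K_{j+1}$ for some $j<V$.
Then $K_j$ is the normal closure of the commutators in $\langle H_1,H_2\rangle$, and this normal closure is $[H_1,H_2]$.
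\end{proof}

Call a subgroup \textit{accessible} if it is joined to $G$ by a finite subnormal series with finite or abelian factors.
The intersection of two accessible subgroups is accessible, by intersecting one series with the other subgroup.
If accessible subgroups $H_1,H_2$ are normal in a subgroup $H$, then $[H_1,H_2]$ is normal in $H$ and lies in $H_1\cap H_2$ with abelian quotient. It is therefore accessible as well.

This lets us \textit{merge} accessible normal subgroups $H_1,\dots,H_k$ of $H$ by taking commutators along a balanced binary tree, as is done for single elements in~\citep{bm}.
The result is an accessible normal subgroup $H_*$ of $H$ with
\begin{equation}
\label{eq:merge}
H_*\le\bigcap_iH_i,\qquad\ell(H_*)\le(6V)^{\lceil\log_2k\rceil}\max_i\ell(H_i),
\end{equation}
provided that the last bound is at most $L/(12V^2)$. For an empty family we take $H_*=H$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
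If $G$ has exponential growth, then $L=O(V)$ and we are done.
Otherwise, suppose that $L$ exceeds the stated bound for a large constant $C$.
Every generator length below is bounded by the right side of \eqref{eq:final}, which is then at most $L/(12V^2)$. This justifies each use of Lemma~\ref{lem:comm}.

\textbf{Step 1: A finite quotient.}
By Fact 1, the closure $K$ of $\rho(G)$ is a virtually solvable compact Lie group. Its identity component $K^\circ$ is therefore a torus, and $G$ maps onto the finite group $F=K/K^\circ$.
The extension class in $H^2(F,K^\circ)$ is killed by $|F|$. As the torus is divisible, this class comes from its finite $|F|$-torsion subgroup.
Thus $F$ is a quotient of a finite subgroup of $\mathrm U(d)$.

By Fact 3, $F$ has $O(V^3)$ nonabelian composition factors, and the alternating ones have degree $O(V^3)$.
By Facts 4 and 6, there is a number
\[
\Delta=\exp\bigl(O((\log V)^4\log\log V)\bigr)
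\]
that bounds the diameter of each of these factors, and of every transitive group whose degree is at most the number of these factors.

\textbf{Step 2: Inner action on the nonabelian chief factors.}
Fix a chief series of $F$. Each nonabelian factor has the form $T^k$ with $T$ simple, and $G$ acts on it by conjugation, permuting the $k$ copies transitively.
By \eqref{eq:schreier}, the kernel of this permutation action is generated in length at most $3\Delta$.
By Fact 5, the third derived subgroup of this kernel acts on $T^k$ by inner automorphisms. This subgroup is accessible and normal in $G$.

Merge these subgroups over all nonabelian factors of the series.
We obtain an accessible normal subgroup $H$ of $G$ that acts by inner automorphisms on every such factor, with $\ell(H)\le\Delta V^{O(\log V)}$.

\textbf{Step 3: Trivial action on these factors.}
Each copy of $T$ now gives a homomorphism $H\to\operatorname{Inn}(T)\cong T$.
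Its image is normal in $T$, because $H$ is normal in $G$ and $G$ induces all inner automorphisms of $T^k$.
So the image is trivial or all of $T$, and \eqref{eq:schreier} shows that the kernel is generated in length at most $3\Delta\,\ell(H)$.

Merging these $O(V^3)$ kernels inside $H$ gives an accessible subgroup $H_*$ that centralizes every nonabelian factor of the series, with $\ell(H_*)\le\Delta^2V^{O(\log V)}$.

\textbf{Step 4: The solvable remainder.}
Intersect the image of $H_*$ in $F$ with the chief series.
Each resulting factor embeds either in an abelian chief factor or in the trivial center of a nonabelian one.
So this image is solvable. Since $K^\circ$ is abelian, $\rho(H_*)$ is solvable too.
By Fact 2, the derived subgroup $H_*^{(j)}$ lies in $\ker\rho$ for some $j=O(\log V)$. Lemma~\ref{lem:comm} gives
\begin{equation}
\label{eq:final}
\ell\bigl(H_*^{(j)}\bigr)\le\Delta^2V^{O(\log V)}.
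\end{equation}
This subgroup is thus generated by elements of $\ker\rho\cap B(L)$, so it is trivial.
The trivial subgroup is therefore accessible, and Fact 1 shows that $G$ is virtually nilpotent. This contradicts the hypothesis.
\end{proof}

\section{Structural Analysis of Position Spaces}
\label{sec:analysis}
We now evaluate the classification on concrete geometries. Table~\ref{tab:examples} collects the results.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Position space & Margin & Minimal head dimension\\
\midrule
Text, images and video ($\Z^N$) & any & $\Theta(\log L)$\\
Planar steps with turns by $2\pi/m$ & any & $\Theta(\log L)$\\
Lattice paths, by endpoint and signed areas & any & $\Theta((\log L)^2)$\\
Heisenberg group of dimension $2m+1$ & any & $\Theta((\log L)^{m+1})$\\
Product of $m$ Heisenberg groups of dimension $3$ & $m\gamma\notin\Z$ & $\Theta((\log L)^{\lceil m\gamma\rceil+1})$\\
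Trees (nonabelian free groups) & any & $\Omega(L)$\\
\bottomrule
\end{tabular}
\caption{The cost of RoPE on several groups of positions.}
\label{tab:examples}
\end{table}

\paragraph{Computing the thresholds.}
The first two groups are virtually abelian.
For lattice paths in $\Z^N$ with $N\ge2$, the Lie algebra is $\Q^N\oplus\bigwedge^2\Q^N$.
The alternating forms of rank at most two make up an irreducible variety that spans all alternating forms, so $\gamma_1=1$.
For the Heisenberg group of dimension $2m+1$, every functional that is nonzero on the center has rank $2m$. Hence $\gamma_{m-1}=0$ and $\gamma_m=1$, and every positive integer occurs as an exponent in Theorem~\ref{thm:main}.

For the product of $m$ Heisenberg groups, a component of $X_r$ is a choice of $r$ central coordinates that may be nonzero.
Uniform strategies for both players give $\gamma_r=r/m$.
The dimension therefore gains a factor of $\log L$ each time the margin crosses a multiple of $1/m$.
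The last row follows from Lemma~\ref{lem:basic}, and it holds for every group of exponential growth.

\paragraph{Residual finiteness growth.}
Theorem~\ref{thm:gap} also has a consequence in pure group theory.
Following~\citep{bourabee}, let $\mathrm{RF}_G(L)$ be the least $m$ such that every nontrivial element of $B(L)$ survives in some quotient of order at most $m$.
The equivalence below was proved for linear groups in~\citep{bm}.

\begin{corollary}
If $G$ is not virtually nilpotent, then $\mathrm{RF}_G(L)\ge\exp((\log L)^{1/8-o(1)})$. Hence a finitely generated group has polylogarithmic residual finiteness growth if and only if it is virtually nilpotent.
\end{corollary}
\begin{proof}
Suppose that $m=\mathrm{RF}_G(L)$ is finite.
A fixed finitely generated group has at most $m^{O(\log m)}$ normal subgroups of index at most $m$~\citep{lubotzky}.
Let $\rho$ be the sum of the regular representations of the corresponding quotients. It has dimension $d\le m^{O(\log m)}$ and no nontrivial kernel element in $B(L)$.
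The ball $B(L/2)$ injects into the product of these quotients, which has order less than $2^d$.
Theorem~\ref{thm:gap} gives $\log d\ge(\log L)^{1/4-o(1)}$, and the first claim follows.
The polylogarithmic upper bound for virtually nilpotent groups is due to~\citep{bourabee}.
\end{proof}

\section{Conclusion and Limitations}
\label{sec:conclusion}
Overall, relativity and a fixed margin of reversibility divide all finitely generated position spaces into three classes.
Logarithmic head dimension singles out grids, up to finite index, so the commuting generators of $N$-dimensional RoPE are forced by efficiency.
Polylogarithmic head dimension extends exactly to the virtually nilpotent groups, where planar rotations are replaced by blocks attached to coadjoint orbits and the resulting construction has optimal order.
Every other group needs a dimension larger than any power of $\log L$.

The main limitation is that we do not know the optimal size of this last gap.
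The exponent $1/4$ comes from the diameter bound for permutation groups, and we leave open whether a power of $L$ is always necessary.
We also do not determine the exact order at the finitely many threshold margins.
Finally, the results are asymptotic and assume exact relativity. They do not cover approximately relative embeddings, and the nilpotent construction has not been tested in trained models.

\end{document}
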